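# Computing the Optimal Stochastic Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factorial experiment with $K$ binary factors, an optimal stochastic intervention is a product distribution that maximizes the expected outcome plus $\lambda$ times the entropy. This criterion need not be concave, and it depends on $2^K$ unknown numbers. We show that for arbitrary outcomes in $[0,1]$, an experimenter who chooses the treatments can find an $\varepsilon$-optimal intervention in time $(1/\lambda)^{O(1/\lambda^2)}\,\mathrm{poly}(K/\varepsilon)$. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor. We also prove, unconditionally, that for small $\lambda$ the worst-case metric entropy of the set of optimal interventions at scale $r\le\lambda$ has order $\lambda^{-2}\log(1/r)$, however many factors there are.

## 1 Problem set-up

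We use the model of Chaudhuri [Cha26]. A treatment combination is a point $\boldsymbol t\in\{0,1\}^K$, and its expected potential outcome is $c_{\boldsymbol t}$. Under $\mathbb P_\theta$ the factors are independent with means $\theta_1,\dots,\theta_K$. With $u=(1/2,\dots,1/2)$, put
$$F(\theta)=\sum_{\boldsymbol t}c_{\boldsymbol t}\,\mathbb P_\theta(\boldsymbol T=\boldsymbol t),\qquad D(\theta)=\mathrm{KL}(\mathbb P_\theta\|\mathbb P_u),\qquad Q(\theta)=F(\theta)-\lambda D(\theta).$$
This is the entropy-penalized criterion of [Cha26], less the constant $\lambda K\log2$. Its set of maximizers is $\Theta_K^*$. For $0<\varepsilon\le1$, we call $\theta$ *$\varepsilon$-optimal* if $Q(\theta)\ge\max Q-\varepsilon$. We take $0<\lambda\le1/2$, since larger values reduce to $1/2$ by rescaling $c$. There are two assumptions.

* *Boundedness.* Outcomes lie in $[0,1]$. The table $c$ is otherwise arbitrary.
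* *Chosen treatments.* We may give any $\boldsymbol t$ to a fresh unit and observe an independent outcome $Y$ with mean $c_{\boldsymbol t}$. Section 5 explains why we allow this.

The estimator in [Cha26] is defined as an argmax. It is shown to be consistent when the maximizer is unique and well separated and there are many more than $K2^K$ units. How to find the argmax is not discussed, and for $\lambda=0$ it can mean finding one cell among $2^K$. We therefore ask: *how much exploration makes the optimal intervention computable?* The answer has three parts.

* **Algorithm.** Time $\lambda^{-O(1/\lambda^2)}\mathrm{poly}(K/\varepsilon)$ suffices (Theorem 3.2).
* **Lower bound.** Under the randomized Exponential Time Hypothesis, only the constant in the exponent can be improved. The threshold for polynomial time at accuracy $1/K$ is $\lambda\asymp\sqrt{\log\log K/\log K}$ (Theorems 4.1 and 4.2).
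* **Number of optima.** The set $\Theta_K^*$ can contain $r^{-\Theta(1/\lambda^2)}$ points at mutual distance at least $r$, and no more (Theorem 4.3).

The closest statistical work is that of Jerzak, Chandra and Hazra [JCH25]. They solve a two-way interaction model with a quadratic penalty in closed form, and otherwise use gradient methods that reach stationary points. They also note that the KL-penalized problem is a naive mean-field problem. For Ising models, that problem can be solved in polynomial time under Dobrushin's condition or with ferromagnetic interactions [JKM18, Koe19]. For general interactions of bounded order, the efficient algorithms of [JKM18, JKR18] have errors that grow with $K$. For the related quantum problem of finding the closest product state, [BBK+24] gives time $K^{\mathrm{poly}(1/\varepsilon)}$ and proves hardness at inverse polynomial $\varepsilon$. Like that paper, we combine a cover of the good solutions with polynomial optimization. We know of no earlier algorithm for arbitrary bounded tables that runs in time $\mathrm{poly}(K/\varepsilon)$ for each fixed $\lambda$.

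### 1.1 Properties of a maximizer

Throughout, $C$ denotes absolute constants, $\mathrm{poly}$ denotes a fixed polynomial, and $\|\cdot\|$ is the Euclidean or operator norm. We write
$$m_k=2\theta_k-1,\qquad v_k(\theta)=\theta_k(1-\theta_k),\qquad h_k=\log\frac{\theta_k}{1-\theta_k},$$
and $\theta(h)$ for the point with logits $h$. Pinsker's inequality gives $D(\theta)\ge\|m\|^2/2$.

Under $\mathbb P_\theta$, the variables $(T_k-\theta_k)/\sqrt{v_k}$ and their pairwise products are centered and orthonormal. Since $\mathrm{Var}(c_{\boldsymbol T})\le1/4$, Bessel's inequality gives
$$\sum_kv_k(\partial_kF)^2+\sum_{j<k}v_jv_k(\partial_j\partial_kF)^2\le\frac14.\tag{1.1}$$
By continuity, this holds on all of $[0,1]^K$.

Every maximizer $\theta^*$ is interior, because the entropy has infinite slope at the boundary. Stationarity and comparison with $u$ give
$$\lambda h^*=\nabla F(\theta^*),\qquad \|h^*\|_\infty\le1/\lambda,\qquad D(\theta^*)\le1/\lambda.\tag{1.2}$$
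Call $J^*=\{k:|h_k^*|>1\}$ the *heavy set* of $\theta^*$. Each heavy factor contributes at least $\frac12\tanh^2\frac12>\frac1{10}$ to $D(\theta^*)$. Also $e/(1+e)^2>1/6$. Hence
$$|J^*|\le10/\lambda,\qquad v_k(\theta^*)\ge1/6\quad\text{for }k\notin J^*.\tag{1.3}$$

## 2 Midpoint search

In this section we construct a short random experiment that ends near any given maximizer with a probability bounded below independently of $K$.

### 2.1 A gradient estimator

A *probe at $\theta$* is defined as follows. Draw $\boldsymbol T,\boldsymbol T'$ independently from $\mathbb P_\theta$ and form the midpoint $M=(\boldsymbol T+\boldsymbol T')/2$. For a factor $k$, draw a combination from $\mathbb P_M$. Give it to two fresh units, with factor $k$ set to $1$ and to $0$ respectively, and subtract the outcomes. Let $g_k$ be the average of $K$ independent repetitions with the same $M$. Do this for every $k$, and return $(\boldsymbol T,\boldsymbol T',g)$.

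Then $|g_k|\le1$. Given $M$, the variable $g_k$ has mean $\partial_kF(M)$ and variance at most $1/K$.

The coordinates of $M$ are independent, with $\mathbb EM=\theta$ and $\mathbb Ev_k(M)=v_k(\theta)/2$. The function $\partial_kF$ is multilinear and does not involve coordinate $k$. Hence $\mathbb E\,\partial_kF(M)=\partial_kF(\theta)$, and (1.1) applied at $M$ gives
$$\sum_kv_k(\theta)\,\mathbb E(\partial_kF(M))^2=2\,\mathbb E\sum_kv_k(M)(\partial_kF(M))^2\le\frac12.$$
Adding the conditional variances, we obtain
$$\mathbb E_\theta\, g=\nabla F(\theta),\qquad\sum_kv_k(\theta)\,\mathbb E_\theta\, g_k^2\le1.\tag{2.1}$$

The law of $g$ given $(\boldsymbol T,\boldsymbol T')$ does not depend on $\theta$. The relative entropy of a probe at $\theta^*$ with respect to a probe at $\theta(h)$ is therefore
$$2\,\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_{\theta(h)})\le\|h-h^*\|^2/4.\tag{2.2}$$
The inequality holds because $\log(1+e^x)$ has second derivative at most $1/4$.

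### 2.2 A shortlist of factors

Let $I_k=\mathbb E_u\,g_k^2$, a variant of the noisy influence of factor $k$ [O'D14]. By (2.1), $\sum_kI_k\le4$.

Under a probe at $u$, the likelihood ratio of a probe at $\theta^*$ has second moment $\prod_j(1+m_j^{*2})^2\le e^{4/\lambda}$. For $k\in J^*$, the Cauchy–Schwarz inequality gives
$$\lambda^2\le(\mathbb E_{\theta^*}g_k)^2\le e^{4/\lambda}I_k.$$
Put $\tau=\lambda^2e^{-4/\lambda}$. By Hoeffding's inequality, $C\tau^{-2}\log(2K)$ probes at $u$ estimate every $I_k$ to within $\tau/4$, with probability at least $0.99$. Let $A$ be the set of factors whose estimate is at least $\tau/2$. On that event, $A$ contains the heavy set of every maximizer and $|A|\le16/\tau$. We call a set with these two properties a *valid shortlist*.

### 2.3 The search

Given $0<r\le1$, put $n=\lceil22/(\lambda r)^2\rceil$.

1. Choose uniformly a pair $(J,a)$, where $J\subseteq A$, $|J|\le10/\lambda$, and $a\in\big(n^{-1/2}\mathbb Z\cap[-1/\lambda,1/\lambda]\big)^J$.
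2. Start from $h^{(0)}=0$. For $s=1,\dots,n$, take a probe at $\theta(h^{(s-1)})$, call its gradient estimate $g^{(s)}$, and set
$$h_k^{(s)}=a_k\quad(k\in J),\qquad h_k^{(s)}=\frac1{\lambda s}\sum_{j=1}^sg_k^{(j)}\quad(k\notin J).$$

Step 2 is a variant of smooth fictitious play [FL98]. Approximating an equilibrium by a short average of samples is Maurey's argument, as used in [LMM03]. Here we bound the chance that the dynamics produces such an average.

**Theorem 2.1.** *If $A$ is a valid shortlist, then for every $\theta^*\in\Theta_K^*$,*
$$\mathbb P\big(\|h^{(n)}-h^*\|\le r\big)\ge(\lambda r)^{C/\lambda^2}.$$

*Proof.* The number of pairs in step 1 is at most
$$\big(1+|A|(1+2\sqrt n/\lambda)\big)^{10/\lambda}\le(\lambda r)^{-C/\lambda^2}.$$
One of them has $J=J^*$ and $|a_k-h_k^*|\le n^{-1/2}$ for all $k\in J$. Condition on that pair, and let $\mathsf P$ be the joint law of the $n$ probes.

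Let $\mathsf P^*$ be the law of $n$ independent probes at $\theta^*$, with $h^{(s)}$ computed from them by the same formula. By (1.2), the coordinates of $h^{(s)}$ outside $J$ are unbiased for those of $h^*$ under $\mathsf P^*$. By (1.3) and (2.1), for $1\le s\le n$,
$$\mathsf E^*\|h^{(s)}-h^*\|^2\le\frac6{\lambda^2s}+\frac{10}{\lambda n}\le\frac{11}{\lambda^2s}.\tag{2.3}$$
By Markov's inequality, the event $E=\{\|h^{(n)}-h^*\|\le r\}$ has $\mathsf P^*(E)\ge1/2$.

The chain rule for relative entropy, with (2.2) and (2.3), gives
$$\mathrm{KL}(\mathsf P^*\|\mathsf P)\le2D(\theta^*)+\frac14\sum_{s=1}^{n-1}\mathsf E^*\|h^{(s)}-h^*\|^2\le\frac2\lambda+\frac{11(1+\log n)}{4\lambda^2}.$$
By data processing,
$$\mathrm{KL}(\mathsf P^*\|\mathsf P)\ge\mathsf P^*(E)\log\frac1{\mathsf P(E)}-\log2.$$
Thus $\mathsf P(E)\ge(\lambda r)^{C/\lambda^2}$. Multiplying by the probability of the chosen pair proves the theorem. ∎

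## 3 Local refinement

Using Theorem 2.1 at arbitrarily fine scales would cost a power of $1/\varepsilon$ that depends on $\lambda$. We stop at a scale polynomial in $\lambda$ and finish with a Lyapunov–Schmidt reduction to the few directions in which $Q$ is not strongly concave. For Ising models, the few large eigendirections are similarly treated separately in [KLR22].

We use two published facts.

* Polynomial interpolation at $s$ Chebyshev nodes of $[-1,1]$ has operator norm at most $1+\frac2\pi\log s\le s$ in the supremum norm [Tre13].
* Feasibility of $p$ polynomial inequalities of degree at most $\Delta\ge2$ in $d$ real variables, with $b$-bit integer coefficients, can be decided in time $\mathrm{poly}(b)(p\Delta)^{O(d)}$ [Ren92].

**Theorem 3.1.** *There are an explicit radius $r\in[\lambda^C,1/2]$ and a procedure with the following property. Given $h^0$ within distance $r$ of the logit vector of a maximizer, it returns an $\varepsilon$-optimal point with probability at least $0.99$, in time $\lambda^{-C/\lambda^2}\mathrm{poly}(K/\varepsilon)$.*

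*Proof.* Put $\theta^0=\theta(h^0)$ and $G(w)=Q(\theta(h^0+w))-Q(\theta^0)$. The point $w^*=h^*-h^0$ maximizes $G$ on $\mathbb R^K$. Fix
$$B=\frac3\lambda,\quad L=216B,\quad\gamma=\frac\lambda{12},\quad d=\min\Big\{K,\Big\lceil\frac{10}{\lambda^2}\Big\rceil\Big\},\quad\rho=\frac\gamma{16L},\quad r=\frac{\rho^2}d.$$

**Step 1: $G$ is holomorphic and bounded by $B$ on the unit ball of $\mathbb C^K$.** We have
$$F(\theta(h^0+w))=\frac{\mathbb E_{\theta^0}\big[c_{\boldsymbol T}\,e^{\sum_kw_k(T_k-\theta_k^0)}\big]}{\prod_k\mathbb E_{\theta^0}\,e^{w_k(T_k-\theta_k^0)}}.$$
For $\|w\|\le1$, Hoeffding's lemma bounds the modulus of the numerator by $e^{1/8}$. Since $|e^z-1-z|\le|z|^2$ for $|z|\le1$, the $k$-th factor of the denominator is within $|w_k|^2/4$ of $1$. The denominator therefore has modulus at least $3/4$, and $|F|\le2$.

Next, $\partial D/\partial h_k=h_k/(4\cosh^2(h_k/2))$ has modulus at most $|h_k|/3$ when $|\mathrm{Im}\,h_k|\le1$. So $D$ differs from $D(\theta^0)$ by at most $(\|h^*\|+2)/3$ on the ball. By (1.1)–(1.3),
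$$\|h^*\|^2\le\tfrac32\lambda^{-2}+10\lambda^{-3}\le11\lambda^{-3}.$$
Hence $|G|\le3+\lambda(\|h^*\|+2)/3\le B$.

By Cauchy's estimate, on $\|w\|\le1/2$ the $j$-th derivative of $G$ has norm at most $(2j)^jB$ as a multilinear form. For $j=1,2,3$ this is at most $L$.

**Step 2: at most $d$ eigenvalues of $\nabla^2G(w^*)$ exceed $-\gamma$.** Let $W=\mathrm{diag}(v_k(\theta^*))$. Since $\theta^*$ is stationary,
$$\nabla^2G(w^*)=W\nabla^2F(\theta^*)W-\lambda W.$$
The first matrix has zero diagonal. By (1.1) and $v_k\le1/4$, its squared Frobenius norm is at most $1/32$. It therefore has at most $4.5/\lambda^2$ eigenvalues above $\gamma$.

Consider the vectors that are orthogonal to the corresponding eigenvectors and vanish on $J^*$. They form a subspace of codimension at most $d$. On its unit vectors, the Hessian form is at most $\gamma-\lambda/6=-\gamma$. The claim follows from the Courant–Fischer theorem.

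**Step 3: reduction to $d$ variables.** In logit coordinates, the value, gradient and Hessian of $F$ are the expectations of
$$Y,\qquad Y(T_k-\theta_k),\qquad Y\big[(T_j-\theta_j)(T_k-\theta_k)-v_k\mathbf 1_{j=k}\big]$$
for a unit with $\boldsymbol T\sim\mathbb P_\theta$. These variables are bounded, and $D$ is explicit. So at real points we can estimate $G$, $\nabla G$ and $\nabla^2G$ to within $\zeta$, with failure probability $\delta$, in time $\mathrm{poly}(K/\zeta)\log(1/\delta)$. We take $\delta$ small enough that, with probability $0.99$, all estimates below are accurate.

Obtain a symmetric matrix $\hat H$ within $\gamma/8$ of $\nabla^2G(0)$. Let $e_1,\dots,e_d$ be orthonormal eigenvectors for its $d$ largest eigenvalues. Let $U$ be their span, $V=U^\perp$, and $\Pi$ the projection onto $V$. As $Lr\le\gamma/8$, Step 2 gives $\hat H\preceq-\frac34\gamma I$ on $V$. Consequently, on $V$,
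$$-LI\preceq\Pi\nabla^2G(0)\Pi\preceq-\tfrac58\gamma I=-10\rho LI.$$

For $x$ and $y$ in the complexifications of $U$ and $V$, with $\|x\|\le4\rho^2$ and $\|y\|\le\rho$, define
$$\Psi_x(y)=y+L^{-1}\Pi\nabla G(x+y).$$
Its derivative in $y$ has norm at most $1-10\rho+\|x+y\|\le1-8\rho$. Since $\nabla G(w^*)=0$, we also have $\|\Psi_x(0)\|\le\|x-w^*\|\le5\rho^2$. Thus $\Psi_x$ is a contraction, and it maps the ball of radius $\rho$ into the ball of radius $\rho-3\rho^2$.

Its fixed point $y(x)$ is a uniform limit of the iterates started at $0$. Hence $y(x)$ is holomorphic in $x$, and real when $x$ is real. Define
$$\phi(\xi)=G(x+y(x)),\qquad x=r\sum_{j=1}^d\xi_je_j.$$
This function is holomorphic and bounded by $B$ on the polydisc $\max_j|\xi_j|<4$.

Write $w^*=x^*+y^*$ with $x^*\in U$ and $y^*\in V$. Stationarity makes $y^*$ a fixed point of $\Psi_{x^*}$, so $y(x^*)=y^*$. Since $\|x^*\|\le r$,
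$$\max_{[-1,1]^d}\phi=G(w^*).\tag{3.1}$$

For real $x$, iterate $\Psi_x$ with gradient errors of norm at most $\zeta\le L\rho^2$. The iterates stay in the ball, and the $j$-th is within $(1-8\rho)^j\rho+\zeta/(8\rho L)$ of $y(x)$. So $y(x)$ and $\phi$ can be evaluated to any accuracy $\eta$ in time $\mathrm{poly}(K/(\lambda\eta))\log(1/\delta)$.

**Step 4: maximizing $\phi$.** Cauchy's estimate along complex lines bounds the degree-$j$ homogeneous part of $\phi$ by $B4^{-j}$ on $[-1,1]^d$. The Taylor polynomial of degree less than $s$ is therefore within $2B4^{-s}$ of $\phi$ there. Interpolation on the product grid of $s^d$ Chebyshev nodes reproduces this polynomial and has norm at most $s^d$.

Take
$$s=\lceil3\log(32B\,d!/\varepsilon)\rceil,\qquad\eta=\varepsilon/(8s^d),$$
and let $\hat\phi$ interpolate values of $\phi$ computed to accuracy $\eta$. Using $s^d\le d!\,e^s$ and $e/4\le e^{-1/3}$, we get
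$$\sup_{[-1,1]^d}|\hat\phi-\phi|\le4Bs^d4^{-s}+s^d\eta\le\varepsilon/4,\qquad s^d\le e\,d!\,(32B\,d!/\varepsilon)^3.$$

Use the decision procedure of [Ren92] with bisection, first on the value and then on the coordinates. This finds a point of $[-1,1]^d$ at which $\hat\phi$ is within $\varepsilon/4$ of its maximum, in time $(ds)^{O(d)}$. By (3.1), the value of $\phi$ there is at least $G(w^*)-3\varepsilon/4$. Compute the corresponding $y(x)$ to within $\varepsilon/(4L)$, and return the point with logits $h^0+x+y(x)$. It is $\varepsilon$-optimal.

The bound on $s^d$ shows that the total time is $\lambda^{-C/\lambda^2}\mathrm{poly}(K/\varepsilon)$. ∎

**Theorem 3.2.** *There is a randomized algorithm that, for every $K$, $\lambda$, $\varepsilon$ and table $c$, returns an $\varepsilon$-optimal intervention with probability at least $0.9$. Its running time, including the number of units used, is at most*
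$$\lambda^{-C/\lambda^2}\,\mathrm{poly}(K/\varepsilon).$$

*Proof.* Compute the shortlist, and take $r$ from Theorem 3.1. Run the search independently $\lceil5(\lambda r)^{-C/\lambda^2}\rceil$ times. If the shortlist is valid, Theorem 2.1 shows that some output is within $r$ of $h^*$ with probability at least $1-e^{-5}$.

Refine each output to accuracy $\varepsilon/3$, discarding runs that exceed the time bound of Theorem 3.1. Estimate $Q$ at all the resulting points to within $\varepsilon/3$, with joint probability $0.99$, and return the best. The failure probabilities sum to less than $0.1$. Since $r\ge\lambda^C$, the time is as stated. ∎

All steps tolerate rounding to $\mathrm{poly}(K,1/\lambda,\log(1/\varepsilon))$ bits. In particular, $\hat H$ may be replaced by a nearby matrix with a known spectral decomposition. The bound therefore also holds for bit operations. We have not tried to make the constants practical.

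## 4 Lower bounds: restriction on exploration

We construct tables whose near-maximizers fill a sphere of dimension of order $\lambda^{-2}$. Small perturbations on this sphere give all the lower bounds.

### 4.1 A sphere of interventions

**Gaussian approximation.** Let $N$ be large, $\lambda\le1/(20\sqrt N)$ and $\ell>4/\lambda$. Split $K=N\ell$ factors into $N$ blocks of size $\ell$. For $\theta\in[0,1]^K$, put
$$z_i(\theta)=\ell^{-1/2}\sum_{k\in\text{block }i}(2\theta_k-1).$$
Given a $3$-Lipschitz function $\psi:\mathbb R^N\to[0,1]$, take $c_{\boldsymbol t}=\psi(z(\boldsymbol t))$. With $Z$ standard normal in $\mathbb R^N$, define
$$R_\psi(\mu)=\mathbb E\psi(\mu+Z)-\frac\lambda2\|\mu\|^2,\qquad\kappa=\frac{20(N+1/\lambda)}{\sqrt\ell}.$$
We claim the following.

* **(a)** If $D(\theta)\le2/\lambda$, then $Q(\theta)\le R_\psi(z(\theta))+\kappa$.
* **(b)** If $\|\mu\|^2\le2/\lambda$, then some $\theta$ has $z(\theta)=\mu$, $D(\theta)\le2/\lambda$ and $Q(\theta)\ge R_\psi(\mu)-\kappa$.

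A sum of independent centered variables $X_k$ with total variance $\sigma^2$ is within $\sigma^{-2}\sum_k\mathbb E|X_k|^3$ of $\mathcal N(0,\sigma^2)$ in Wasserstein-1 distance [Gol10]. For the centered sum $z_i(\boldsymbol T)-z_i(\theta)$, this bound is at most $2/\sqrt\ell$. Replacing its variance $\sigma_i^2$ by $1$ costs at most $1-\sigma_i^2=\ell^{-1}\sum_{k\in\text{block }i}m_k^2$. Coupling the blocks independently gives
$$|F(\theta)-\mathbb E\psi(z(\theta)+Z)|\le3\big(2N/\sqrt\ell+\|m\|^2/\ell\big).$$
Now (a) follows from $D(\theta)\ge\|m\|^2/2\ge\|z(\theta)\|^2/2$. For (b), set $m_k=\mu_i/\sqrt\ell$ on block $i$. Then $\|m\|=\|\mu\|$ and
$$D(\theta)\le\sum_k\Big(\frac{m_k^2}2+\frac{m_k^4}4\Big)\le\frac{\|\mu\|^2}2+\frac1{\lambda^2\ell},$$
which proves (b).

**The sphere.** Let $\psi_0(z)$ equal $1/4$ for $\|z\|^2\le N+6\sqrt N$, equal $3/4$ for $\|z\|^2\ge N+7\sqrt N$, and be affine in $\|z\|$ in between. It is $2$-Lipschitz for large $N$.

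The variable $\|\mu+Z\|^2$ has mean $N+\|\mu\|^2$ and variance $2N+4\|\mu\|^2$. If $\|\mu\|^2\le12\sqrt N$ and $N$ is large, Chebyshev's inequality shows that it deviates from its mean by $5\sqrt N$ or more with probability at most $0.12$. Therefore
$$R_{\psi_0}(\mu)\le0.31\ \text{ if }\|\mu\|^2\le\sqrt N,\qquad R_{\psi_0}(\mu)\ge0.69-0.3\ \text{ if }\|\mu\|^2=12\sqrt N.$$
Since $R_{\psi_0}$ is radial, it attains its maximum $R^*$ on an entire centered sphere $S$. The squared radius of $S$ lies between $\sqrt N$ and $2/\lambda$.

**Labels.** Fix an integer $q\ge2$ and put $\omega=2\pi N^{1/4}$. For $a\in\{0,\dots,q-1\}$, consider the Fejér kernel
$$p_a(x)=\frac1{q^2}\Big|\sum_{j=0}^{q-1}e^{\mathrm ij(\omega x-2\pi a/q)}\Big|^2.$$
These functions satisfy $\sum_ap_a=1$, $p_a(aN^{-1/4}/q)=1$ and $|p_a'|\le q\omega$.

For a *label* $\boldsymbol a\in\mathcal A=\{0,\dots,q-1\}^{N-1}$, put $p_{\boldsymbol a}(\mu)=\prod_{i<N}p_{a_i}(\mu_i)$. For each $\mu$, this is a probability distribution on $\mathcal A$. Every label has a point
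$$\mu^{\boldsymbol a}\in S\quad\text{with}\quad p_{\boldsymbol a}(\mu^{\boldsymbol a})=1.\tag{4.1}$$
Indeed, the coordinates $\mu_i=a_iN^{-1/4}/q$ for $i<N$ have squares summing to less than $\sqrt N$, and $\mu_N$ can be chosen to reach $S$.

**Perturbations.** For a real trigonometric polynomial $P(\mu)=\sum_\xi b_\xi e^{\mathrm i\langle\xi,\mu\rangle}$, put
$$P^\sharp(z)=\sum_\xi b_\xi\,e^{\|\xi\|^2/2}e^{\mathrm i\langle\xi,z\rangle}.$$
This function is real, and $\mathbb EP^\sharp(\mu+Z)=P(\mu)$. Thus, for real $\eta$,
$$R_{\psi_0+\eta P^\sharp}=R_{\psi_0}+\eta P.\tag{4.2}$$

### 4.2 Running time

The *randomized Exponential Time Hypothesis* (rETH) is the randomized form of the hypothesis of [IP01]. It asserts that, for some $s_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{s_0\nu})$. Our reduction packs logarithmically many Boolean variables into each coordinate, a device familiar from [LMS18].

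**Theorem 4.1.** *Under rETH there is $\alpha>0$ such that no algorithm finds an $\varepsilon$-optimal point with probability $0.9$ in time $O(\lambda^{-\alpha/\lambda^2}(K/\varepsilon)^b)$, for any constant $b$. This holds even for noiseless outcomes given by an explicit function computable in time $\mathrm{poly}(K)$.*

*Proof.* Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ clauses. Let $N$ be the least perfect square with $(N-1)\lfloor\frac18\log_2N\rfloor\ge\nu$, so that $N\log N\asymp\nu$. Set
$$q=2^{\lfloor\frac18\log_2N\rfloor},\qquad\lambda=\frac1{20\sqrt N},\qquad\eta=2^{-N},\qquad\ell=8^N,\qquad\varepsilon=\frac\eta8.$$
Read the binary digits of a label as a truth assignment, and define
$$P(\mu)=\sum_{\boldsymbol a\in\mathcal A}p_{\boldsymbol a}(\mu)\cdot\#\{\text{clauses violated by }\boldsymbol a\}\ \ge0.$$

A clause involves at most three coordinates of $\boldsymbol a$, and summing over the other coordinates gives $1$. So $P$ is a trigonometric polynomial with $\mathrm{poly}(N)$ terms and coefficients of size at most $\mathrm{poly}(N)$. Its frequencies satisfy $\|\xi\|^2\le3q^2\omega^2=O(N^{3/4})$.

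It follows that $P^\sharp$ and its gradient are bounded by $e^{O(N^{3/4})}$. For large $N$, the function $\psi=\psi_0-\eta P^\sharp$ is therefore $3$-Lipschitz with values in $(0,1)$. Also $\kappa\le\eta/8$.

Let $\theta$ be $\varepsilon$-optimal for the resulting table. Comparison with $u$ gives $D(\theta)\le2/\lambda$. If the formula is satisfiable, then $P$ vanishes at a point of $S$, by (4.1). Hence (a), (b) and (4.2) give
$$R^*-\kappa-\varepsilon\le Q(\theta)\le R^*-\eta P(z(\theta))+\kappa,$$
so $P(z(\theta))\le3/8$. If the formula is unsatisfiable, then $P\ge1$ everywhere. Evaluating $P(z(\theta))$ thus decides satisfiability.

We can compute $c_{\boldsymbol t}$ to within $\eta/32$ in time $\mathrm{poly}(K)$. Using this rounded table only changes $3/8$ to $7/16$.

Finally, $K/\varepsilon=2^{O(N)}=2^{o(\nu)}$ and $\lambda^{-\alpha/\lambda^2}\le2^{C\alpha\nu}$. For small $\alpha$, the assumed algorithm contradicts rETH. ∎

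**Theorem 4.2.** *Let $\lambda_K\in[K^{-1/2},1/2]$ be computable in time $\mathrm{poly}(K)$, and put $\lambda_K^\circ=\sqrt{\log\log K/\log K}$. Consider the problem of finding a $(1/K)$-optimal point with penalty $\lambda_K$. It can be solved in randomized time $K^{O(1)}$ if $\lambda_K=\Omega(\lambda_K^\circ)$. Under rETH, it cannot if $\lambda_K=o(\lambda_K^\circ)$.*

*Proof.* In the first case, $\lambda_K^{-2}\log(1/\lambda_K)=O(\log K)$, and Theorem 3.2 applies.

In the second case, fix $\delta>0$. Add factors with no effect to the instance of Theorem 4.1 until $K=2^{\lceil\delta\nu\rceil}$. These factors only add to $D$, so deleting them from a near-optimal point leaves it near-optimal.

For large $\nu$ we have $\lambda_K=o(N^{-1/2})$, so $\lambda_K\le\lambda$. Multiplying both the table and the penalty by $\lambda_K/\lambda$ multiplies $Q$ by that ratio. Moreover, $1/K\le\varepsilon\lambda_K/\lambda$ for large $\nu$. A polynomial-time algorithm would therefore decide 3-SAT in time $2^{O(\delta\nu)}$ for every $\delta>0$, contradicting rETH. ∎

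These results concern algorithms that are polynomial in $1/\varepsilon$. They do not determine the best dependence on $\lambda$ at a fixed accuracy.

### 4.3 The size of $\Theta_K^*$

Let $\mathcal M(\lambda,r)$ be the supremum, over all $K$ and all tables, of the number of exact maximizers whose logit vectors are pairwise at distance at least $r$.

**Theorem 4.3.** *There are absolute constants $\lambda_0,c_0,C>0$ such that, for $0<r\le\lambda\le\lambda_0$,*
$$r^{-c_0/\lambda^2}\le\mathcal M(\lambda,r)\le r^{-C/\lambda^2}.$$

*Proof.* The balls of radius $r/3$ around separated maximizers are disjoint. By Theorem 2.1, a single probability distribution gives each of them mass at least $(\lambda r/3)^{C/\lambda^2}$. This proves the upper bound.

For the lower bound, use Section 4.1 with $N=\lfloor1/(400\lambda^2)\rfloor$ and $q=\lfloor1/(r\omega)\rfloor$. Since $\omega\le2/\sqrt\lambda$, we have $q\ge r^{-1/3}\ge2$ when $\lambda_0$ is small. For $w\in[2,4]^{\mathcal A}$, put
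$$P_w=\sum_{\boldsymbol a}w_{\boldsymbol a}p_{\boldsymbol a}^2,\qquad\psi_w=\psi_0+\eta P_w^\sharp.$$
Choose $\eta>0$ so small that every $\psi_w$ is $3$-Lipschitz with values in $(0,1)$. Then choose $\ell$ so large that $\kappa\le\eta/10$. Let $Q_w$ be the resulting criterion, and let $M_{\boldsymbol a}(w)$ be its maximum over the compact set
$$\Omega_{\boldsymbol a}=\{\theta\in[0,1]^K:\ D(\theta)\le2/\lambda,\ p_{\boldsymbol a}(z(\theta))\ge3/4\}.$$

Where $p_{\boldsymbol a}\ge3/4$, we have $P_w\le w_{\boldsymbol a}p_{\boldsymbol a}^2+4(1-p_{\boldsymbol a})^2\le w_{\boldsymbol a}$, with equality at $\mu^{\boldsymbol a}$. By (a), (b) and (4.2),
$$|M_{\boldsymbol a}(w)-R^*-\eta w_{\boldsymbol a}|\le\eta/10.$$
The continuous map with coordinates
$$w\mapsto3+w_{\boldsymbol a}-\frac{M_{\boldsymbol a}(w)-R^*}\eta$$
therefore sends $[2,4]^{\mathcal A}$ into $[2.9,3.1]^{\mathcal A}$. By Brouwer's theorem it has a fixed point $w$. At this point, $M_{\boldsymbol a}(w)=R^*+3\eta$ for every label.

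Suppose that $D(\theta)\le2/\lambda$ and $\theta$ lies in no $\Omega_{\boldsymbol a}$. Then $P_w(z(\theta))\le3.1\cdot\frac34$, so $Q_w(\theta)<R^*+3\eta$ by (a). Points with $D(\theta)>2/\lambda$ are never optimal. Hence every $\Omega_{\boldsymbol a}$ contains a global maximizer of $Q_w$.

Take such maximizers $\theta\in\Omega_{\boldsymbol a}$ and $\theta'\in\Omega_{\boldsymbol a'}$ with $a_i\ne a_i'$. Then $p_{a_i}(z_i(\theta))\ge3/4$ and $p_{a_i}(z_i(\theta'))\le1/4$. Since $m_k=\tanh(h_k/2)$,
$$\|h-h'\|\ge2\|m-m'\|\ge2|z_i(\theta)-z_i(\theta')|\ge\frac1{q\omega}\ge r.$$
We have found $q^{N-1}\ge r^{-c_0/\lambda^2}$ separated maximizers. ∎

## 5 Other formulations

**Uniform assignment.** In [Cha26] the treatments are independent and uniform. On $\{D\le1/\lambda\}$, the weighting estimator of $F(\theta)$ from $n$ units has variance at most $n^{-1}\prod_k(1+m_k^2)\le e^{2/\lambda}/n$. Rounding $\theta$ toward $u$ on a grid of mesh $\varepsilon/(2K)$ loses at most $\varepsilon/2$. The standard median-of-means argument with a union bound over the grid then shows that $O(e^{2/\lambda}K\varepsilon^{-2}\log(2K/\varepsilon))$ units suffice if computation is free. Thus, under rETH and at accuracy $1/K$, polynomially many units suffice but polynomial time does not when
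$$\frac1{\log K}\lesssim\lambda\ll\sqrt{\frac{\log\log K}{\log K}}.$$

The same design explains our assumption of chosen treatments. For a hidden set $I$, take Bernoulli outcomes with $c_{\boldsymbol t}=\frac12+\frac14\prod_{k\in I}(2t_k-1)$, and let $\lambda=1/(8|I|)$. Then $\max Q>0.66$. Every $0.1$-optimal point therefore has $|m_k|\ge0.24$ on $I$, and by Pinsker's inequality it has only $O(|I|)$ coordinates this large. An analogue of Theorem 3.2 for independent uniform assignment would thus learn sparse parities with noise, with an exponent of $K$ that does not depend on $|I|$. The fastest algorithms we know take time $K^{\Omega(|I|)}$; see [Val15].

**Variational inference.** Let $p$ be any distribution on $\{0,1\}^K$ whose log-probabilities differ by at most $\beta\ge2$ and can be evaluated up to an additive constant. Put
$$c_{\boldsymbol t}=\frac12+\frac1{2\beta}\log\frac{p(\boldsymbol t)}{p(\boldsymbol 0)},\qquad\lambda=\frac1{2\beta}.$$
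Then $\mathrm{KL}(\mathbb P_\theta\|p)$ equals $-2\beta Q(\theta)$ plus a constant. Theorem 3.2 finds a product distribution within $\varepsilon$ of the smallest possible divergence in time $\beta^{O(\beta^2)}\mathrm{poly}(K/\varepsilon)$, with no condition on the order or signs of the interactions. By Theorem 4.1, this exponent is optimal up to a constant factor under rETH.

## References

[BBK+24] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang, *Learning the closest product state*, arXiv:2411.04283.

[Cha26] R. Chaudhuri, *Stochastic intervention*, arXiv preprint, April 2026.

[FL98] D. Fudenberg and D. K. Levine, *The theory of learning in games*, MIT Press, 1998.

[Gol10] L. Goldstein, *Bounds on the constant in the mean central limit theorem*, Ann. Probab. 38 (2010).

[IP01] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci. 62 (2001).

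[JCH25] C. T. Jerzak, P. Chandra and R. Hazra, *MiniMax learning of interpretable factored stochastic policies from conjoint data, with uncertainty quantification*, arXiv:2504.19043.

[JKM18] V. Jain, F. Koehler and E. Mossel, *The mean-field approximation: information inequalities, algorithms, and complexity*, arXiv:1802.06126.

[JKR18] V. Jain, F. Koehler and A. Risteski, *Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective*, arXiv:1808.07226.

[KLR22] F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, COLT 2022.

[Koe19] F. Koehler, *Fast convergence of belief propagation to global optima: beyond correlation decay*, arXiv:1905.09992.

[LMM03] R. Lipton, E. Markakis and A. Mehta, *Playing large games using simple strategies*, ACM EC 2003.

[LMS18] D. Lokshtanov, D. Marx and S. Saurabh, *Slightly superexponential parameterized problems*, SIAM J. Comput. 47 (2018).

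[O'D14] R. O'Donnell, *Analysis of Boolean functions*, Cambridge University Press, 2014.

[Ren92] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Part I*, J. Symbolic Comput. 13 (1992).

[Tre13] L. N. Trefethen, *Approximation theory and approximation practice*, SIAM, 2013.

[Val15] G. Valiant, *Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem*, J. ACM 62 (2015).
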